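# Nonparametric Prediction of Individual Growth Velocity from Irregular Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which features of a subject's smooth response curve can be predicted as well as by an oracle who knows the population, when the distribution of the curves has no parametric form. Each of $n$ subjects is measured with error at a fixed number of visits. The visit times have a density bounded above and below, and are independent of the curve and the errors. There are three findings. (i) Suppose the errors are normal, with a subject-specific variance that may depend on the curve. Then the oracle predictor of a continuous functional is identified if and only if the functional is a polynomial in the velocities at the visit times, of degree at most one in each. Velocity is therefore predictable, while level and acceleration are not. (ii) For curves of Hölder smoothness $s>1$ and an unknown smooth error density, under exponential moment conditions, the minimax regret for velocity is $n^{-\min\{2(s-1)/(2s+1),\,1/2\}+o(1)}$. The exponent does not depend on the number of visits and stops improving at $s=5/2$. (iii) Under an isoperimetric condition, which Gaussian models satisfy, the minimax regret is $n^{-2(s-1)/(2s+1)}$ up to logarithmic factors. One estimator attains both rates, given only an upper bound on $s$.

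**Key Words:** derivative process, empirical Bayes, growth curve, identification, longitudinal data, minimax regret.

## 1 Introduction

In pediatrics, oncology and the study of aging, the rate at which a response changes often matters more than its level. A physician who has measured a child a few times wants to know how fast that child is growing now. A few noisy measurements cannot be differentiated, so information must be borrowed from other children. The best possible answer is the conditional mean of the velocity given the child's record, which depends on the unknown distribution of curves in the population.

The usual way to borrow is through a linear mixed effects model (Laird and Ware 1982) or functional principal components (Yao et al. 2005). Liu and Müller (2009) and Dai et al. (2018) developed the latter approach for derivatives. Wang and Ghosh (Technical Report 2651) approximated a Gaussian process by a sieve of Bernstein polynomials with normal coefficients, allowed each subject its own error variance, and emphasized that the derivative process then needs no further model. They also remarked that their approximation extends to non-Gaussian processes if the distribution of the Karhunen–Loève scores is known. Methods based on a mean and a covariance target the best linear predictor, which need not be the best predictor without normality. McCulloch and Neuhaus (2011) studied the effect of such misspecification.

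Nonparametric empirical Bayes methods learn the population distribution instead. For normal means with known error covariances, their excess risk over the oracle, called the regret, is nearly of order $1/n$ under tail conditions (Jiang and Zhang 2009; Soloff et al. 2021). For random coefficient models, Jiang and Guntuboyina (2021) obtained density estimation rates, Song et al. (2026) proved regret consistency, and Botosaru and Powell (2026) characterized the identified moments when coefficients outnumber observations. In all of these models the latent variable has finite dimension. When it is a whole curve, a fixed number of visits does not identify its distribution.

Part of the oracle can nevertheless be recovered. Hoderlein and Mammen (2007) showed that the derivative of a conditional quantile equals a conditional mean of individual derivatives. Chernozhukov et al. (2015) used this fact in panels, and Gaillac (2023) developed related Tweedie-type formulas and estimators for individual effects in linear random coefficient models. With one visit per subject, the target is the velocity field of a continuity equation; see arXiv:2612.36014 for recent minimax work on velocity fields. To our knowledge, it has not been determined what else can be predicted about a curve with an arbitrary distribution, nor what the optimal regret is when the error distribution is also unknown.

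This paper answers both questions for a fixed number of noninformative, continuously distributed visit times. We show that, under heterogeneous normal errors, the velocities at the visit times and their products over distinct visits span all predictable continuous functionals. We then find the minimax regret exponent for each of these products. Although the oracle is a function of twice as many variables as there are visits, the exponent is that of estimating the derivative of a single regression function (Stone 1982), capped at $1/2$. The cap is caused by rare subjects moving between well separated groups. For a single velocity it disappears when the response density has no deep valleys.

Section 2 describes the model and the estimator. Section 3 states the identification and convergence results, whose proofs are in the appendices. Section 4 gives examples, and Section 5 discusses limitations.

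## 2 Prediction without the Gaussian Process Assumption

Fix $J\ge1$. We observe $n$ independent copies $(Y_i,T_i)$ of a pair $(Y,T)$ of $J$-vectors with coordinates

$$Y_j=X(T_j)+\epsilon_j,\qquad j=1,\dots,J. \tag{1}$$

Here $X$ is a random continuously differentiable function on $[0,1]$. The pair $(X,\epsilon)$ has an unknown law $G$ and is independent of $T$. The errors may depend on each other and on $X$.

The vector $T$ takes values in $\mathcal T=I_1\times\dots\times I_J$, where the $I_j\subseteq[0,1]$ are known closed intervals of positive length. They may be narrow windows around scheduled visits, or may all equal $[0,1]$. The density $\pi$ of $T$ is unknown and satisfies $0<\pi_0\le\pi\le\pi_1$ on $\mathcal T$. It need not be smooth.

For $t\in\mathcal T$ and $S\subseteq\{1,\dots,J\}$, write

$$x(t)=(x(t_1),\dots,x(t_J)),\qquad x'_S(t)=\prod_{j\in S}x'(t_j),$$

with $x'_\emptyset=1$. Conditioning on $T=t$ means setting $Y=X(t)+\epsilon$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the sum of a multi-index, the volume of a rectangle, or the size of a finite set.

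### 2.1 The Oracle Predictor and Regret

Let $F$ be a quantity attached to a new subject with record $(Y,T)$. The oracle predictor is $\delta_G(y,t)=E_G(F\mid Y=y,T=t)$. A predictor $\hat\delta$ built from the $n$ training subjects has regret

$$\mathrm{Reg}_G(\hat\delta)=E(\hat\delta-F)^2-E(\delta_G-F)^2=E\{\hat\delta(Y,T)-\delta_G(Y,T)\}^2 .$$

Two laws are *equivalent* if they give $(Y,T)$ the same distribution. We call $F$ *predictable at $t$* in a class of laws if any two equivalent members have the same $\delta_G(\cdot,t)$, up to null sets of the law of $Y$ given $T=t$.

For $s>1$, write $s=b+\theta$ with $b$ an integer and $0<\theta\le1$, and let

$$\|x\|_s=\max_{0\le i\le b}\|x^{(i)}\|_\infty+\sup_{u\ne u'}\frac{|x^{(b)}(u)-x^{(b)}(u')|}{|u-u'|^\theta}.$$

The class $\mathcal G(s,R)$ consists of the laws satisfying two conditions.

**(A1)** $E\exp(\|X\|_s/R)\le R$ and $E\exp(|\epsilon|/R)\le R$.

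**(A2)** Given $X=x$, the vector $\epsilon$ has a positive density $g(\cdot\mid x)$. Whenever $\max_j\beta_j\le2\lceil s\rceil$, the derivative $\partial^\beta g(\cdot\mid x)$ is continuous and
$$|\partial^\beta g(v\mid x)|\le R(1+|v|)^{|\beta|}g(v\mid x).$$

Let $H_j$ and $f_j$ be the conditional distribution function and density of $Y_j$, given $T$ and the other coordinates of $Y$. The subclass $\mathcal G_j(s,R)$ also satisfies the following isoperimetric, or Cheeger, condition.

**(A3)** $\min(H_j,1-H_j)\le Rf_j$ everywhere.

### 2.2 A Derivative Identity

Let $\psi_1,\dots,\psi_J$ be smooth and compactly supported, and let $\Psi_j$ be any antiderivative of $\psi_j$. If $E\|X'\|_\infty^J<\infty$, then

$$\Big(\prod_{j\in S}\frac{\partial}{\partial t_j}\Big)E\Big[\prod_{j\in S}\Psi_j(Y_j)\prod_{j\notin S}\psi_j(Y_j)\,\Big|\,T=t\Big]=E\Big[X'_S(t)\prod_{j=1}^J\psi_j(Y_j)\,\Big|\,T=t\Big]. \tag{2}$$

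This follows by dominated convergence, because $t_j$ enters only the $j$th factor. It is a multivariate weak form of the identity of Hoderlein and Mammen (2007).

Under (A1) and (A2), define

$$q_S(y,t)=E\{X'_S(t)\,g(y-X(t)\mid X)\},\qquad p=q_\emptyset .$$

Then $p(\cdot,t)$ is the density of $Y$ given $T=t$, and the oracle predictor of $X'_S(T)$ is $q_S/p$. For $S=\{j\}$ it equals $-(\partial H_j/\partial t_j)/f_j$. In words, the best prediction of a subject's velocity is the slope of the conditional centile curve through the current measurement.

### 2.3 A Thresholded Estimator

We estimate $q_S$ and $p$ by soft thresholding (Donoho and Johnstone 1994) of a tensor product expansion with a separate scale in each coordinate, as in Neumann (2000). Identity (2) makes the coefficients estimable. Fix an integer $r\ge2$, and put $B=(\log n)^2$ and $h_l=B^{-3}2^{-l}$.

*Design weights.* Divide each $I_j$ into $n$ equal parts. Choose $\omega\in[0,B/n]^n$ of smallest Euclidean norm such that

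$$\Big|\sum_{i=1}^n\omega_i1\{T_i\in A\}-|A|\Big|\le B\big(\sqrt{|A|/n}+1/n\big) \tag{3}$$

for every rectangle $A$ with corners on this grid. Set $\omega=0$ if there is no solution. These balancing weights, in the spirit of Zubizarreta (2015), remove the need to estimate $\pi$.

*Coefficients.* Let $K\in C_c^\infty(0,1)$ satisfy $\int K=1$ and $\int u^iK(u)\,du=0$ for $1\le i\le r$. Put $K_l(u)=K(u/h_l)/h_l$, $D_0=K_0$, and $D_l=K_l-K_{l-1}$ for $l\ge1$. Two antiderivatives of $D_l$ are

$$A_l^+(u)=\int_{-\infty}^uD_l,\qquad A_l^-(u)=-\int_u^\infty D_l .$$

Fix a target $(y,t)$ with $\|y\|_\infty\le2B$. Let $o_j=1$ if $t_j$ is in the left half of $I_j$, and $o_j=-1$ otherwise. For multi-indices $k,l\in\{0,1,\dots\}^J$ and either sign, define

$$
\begin{aligned}
W(\tilde y,\tilde t)={}&\prod_{j\notin S}D_{k_j}(\tilde y_j-y_j)\,D_{l_j}\big(o_j(\tilde t_j-t_j)\big)\\
&\times\prod_{j\in S}\Big\{-o_j\,A^\pm_{k_j}(\tilde y_j-y_j)\,1\{|\tilde y_j|\le3B\}\,D'_{l_j}\big(o_j(\tilde t_j-t_j)\big)\Big\}.
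\end{aligned}
$$

This function vanishes outside a rectangle $Q_y\times Q_t$. The $j$th side of $Q_t$ joins $t_j$ to $t_j+2o_jh_{l_j}$. The $j$th side of $Q_y$ is $[y_j,y_j+2h_{k_j}]$ for $j\notin S$. For $j\in S$ it is $[y_j,3B]$ under the plus sign and $[-3B,y_j+2h_{k_j}]$ under the minus sign.

Let $N$ count the training records in this rectangle, let $M=\sup|W|$, and set

$$\hat c_{kl}=\sum_{i=1}^n\omega_iW(Y_i,T_i),\qquad \lambda_{kl}=\frac{MB^2\sqrt{N+B}}{n}.$$

For each $(k,l)$, keep the sign that gives the smaller $\lambda_{kl}$.

*Predictor.* Define

$$\hat q_S(y,t)=\sum_{2^{|k|+|l|}\le n}\operatorname{sign}(\hat c_{kl})\,(|\hat c_{kl}|-\lambda_{kl})_+ . \tag{4}$$

The predictor $\hat\delta_S$ is $\hat q_S/\hat q_\emptyset$, truncated to $[-B^{|S|},B^{|S|}]$. It is zero if $\hat q_\emptyset\le0$ or $\|y\|_\infty>2B$.

## 3 Identification and Convergence Properties

We first determine what is predictable. The converse statements are strongest in a small model, so we use normal errors for them. Fix $0<\sigma_0<\sigma_1$ and an integer $a_0\ge1$. In the *heterogeneous normal model*, $\epsilon\sim N(0,\sigma^2\mathbf I)$ given $(X,\sigma)$, and $(X,\sigma)$ has an arbitrary compactly supported law on $C^{a_0}[0,1]\times[\sigma_0,\sigma_1]$.

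**Theorem 1.** *Let $t\in\mathcal T$ have distinct coordinates.*

*(i) Each $X'_S(t)$ is predictable at $t$ in the class of all laws with $E\|X'\|_\infty^J<\infty$.*

*(ii) In the heterogeneous normal model, a continuous functional $F(x,\sigma)$ is predictable at $t$ if and only if there are constants $c_S$ such that*

$$F(x,\sigma)=\sum_{S\subseteq\{1,\dots,J\}}c_S\,x'_S(t). \tag{5}$$

*(iii) If instead $\sigma$ is a known constant, a continuous functional $F(x)$ is predictable at $t$ if and only if (5) holds with each $c_S$ a continuous function of $x(t)$.*

**Remark.** (1) With heterogeneous errors, the level $X(t_j)$ is not predictable, although it is the quantity being measured. A known variance restores it, in agreement with Tweedie's formula (Efron 2011). Even then, $X''(t_j)$, $X'(t_j)^2$ and the value at an unvisited time are not predictable. In particular, the posterior variance of the velocity is not identified.

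(2) Failure of predictability rules out vanishing regret. Suppose $F(x,\sigma,t)$ is jointly continuous and is not predictable at some $t$. The oracle predictors of two equivalent laws are then continuous in $(y,t)$ and differ on a set of positive probability. For every $n$, the two regrets of any predictor sum to at least half the mean squared difference of these oracles.

We now turn to rates for $F=X'_S(T)$. Put

$$\rho=\frac{2(s-1)}{2s+1}.$$

Constants may depend on $s,R,J,K,\pi_0,\pi_1$ and the windows, but not on $n$ or $G$.

**Theorem 2.** *Let $1<s\le r$. There is a constant $C$ such that the following bounds hold for $n\ge C$.*

*(i) For every nonempty $S$,*
$$\sup_{G\in\mathcal G(s,R)}\mathrm{Reg}_G(\hat\delta_S)\le C(\log n)^C\,n^{-\min(\rho,1/2)}.$$

*(ii) For every $j$,*
$$\sup_{G\in\mathcal G_j(s,R)}\mathrm{Reg}_G(\hat\delta_{\{j\}})\le C(\log n)^C\,n^{-\rho}.$$

Neither exponent can be improved.

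**Theorem 3.** *Let $s>1$, let $j\in S$, and let $R$ exceed a constant depending only on $s$, $J$ and the windows. There is $c>0$ such that, for large $n$, every predictor $\hat\delta$ of $X'_S(T)$ satisfies*

$$\sup_{G\in\mathcal G_j(s,R)}\mathrm{Reg}_G(\hat\delta)\ge c\,n^{-\rho},\qquad 
\sup_{G\in\mathcal G(s,R)}\mathrm{Reg}_G(\hat\delta)\ge c\max\big\{n^{-\rho},\ n^{-1/2}e^{-3\sqrt{\log n}}\big\}.$$

*Both bounds remain true when $\pi$ is known and the errors are known to be $N(0,\mathbf I)$ and independent of $X$.*

Together, Theorems 2 and 3 show that the minimax regret over $\mathcal G(s,R)$ is $n^{-\min(\rho,1/2)+o(1)}$. The two regimes meet at $s=5/2$. Not knowing the error distribution, the design density or the exact smoothness leaves the exponent unchanged. Since $\rho\to1$ as $s\to\infty$, dropping (A3) can nearly halve the exponent for very smooth curves.

If the curves are known to be nondecreasing, replacing $\hat\delta_{\{j\}}$ by its positive part enforces this constraint without increasing the regret.

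## 4 Examples

### 4.1 Gaussian and Heterogeneous Models

A Gaussian process with $\|X\|_s<\infty$ almost surely, observed with independent normal errors of common variance, belongs to $\mathcal G_j(s,R)$ for large $R$. Condition (A1) follows from Fernique's theorem. Condition (A3) holds because the conditional laws are normal with bounded variance.

The same class contains, for large $R$, every law with $\|X\|_s\le x_*$ and normal errors whose standard deviation lies in $[\sigma_0,\sigma_1]$. Indeed, (A2) is preserved under mixing, and the conditional law of $Y_j$ is a mixture of normal laws with means in $[-x_*,x_*]$. Using the upper tail for $y_j\ge0$ and the lower tail otherwise gives (A3) with constant $\sigma_1\Phi(x_*/\sigma_0)/\phi(x_*/\sigma_0)$. Here $\Phi$ and $\phi$ are the standard normal distribution function and density.

The contrast between level and velocity is already visible for $J=1$ and a centered Gaussian process. With $V(t)=\operatorname{Var}(Y\mid T=t)$,

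$$E\{X'(t)\mid Y=y,T=t\}=\frac{V'(t)}{2V(t)}\,y,\qquad E\{X(t)\mid Y=y,T=t\}=\Big(1-\frac{\sigma^2}{V(t)}\Big)y .$$

Only the second formula requires separating signal from noise. Theorem 1 shows that with heterogeneous variances this difficulty persists for every $J$.

### 4.2 Subjects in Transit

Suppose $J=1$, and two large groups have flat curves at distant levels. A small fraction $\alpha$ of subjects is spread evenly between the groups, all moving up or all moving down. The distribution of responses in the gap is the same in both cases, so the direction is revealed only by which group grows over time.

That change has size $\alpha$ and is hidden by sampling noise when $\alpha$ is below $n^{-1/2}$. The oracle knows the direction, and gains about $\alpha$ in risk. Appendix C makes this argument rigorous for every $J$. A related slowdown caused by gaps or low density is known for estimation in Wasserstein distance (Bobkov and Ledoux 2019; Niles-Weed and Berthet 2022).

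## 5 Discussion

Under the stated smoothness and tail conditions, individual velocity at a visit can be predicted almost as well as by the oracle, with no parametric model for curves or errors. Subject-specific posterior variances and oracle predictions of acceleration, given a subject's full record, depend on assumptions that data with the same number of visits cannot check. These limits concern individual prediction and do not prevent estimation of population means and their derivatives.

The results require visit times that vary continuously between subjects and are independent of both curves and errors. An unequally spaced schedule shared by all subjects is not covered, nor is an error law that changes with the visit times. We have not determined the sharp subpolynomial factors. The thresholds in Section 2.3 were chosen for the proofs, and their finite sample calibration remains to be studied.

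## References

Bélisle, C., Massé, J.-C., and Ransford, T. (1997). When is a probability measure determined by infinitely many projections? *Annals of Probability*, 25:767–786.

Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the American Mathematical Society*, 261(1259).

Botosaru, I. and Powell, J. L. (2026). Moments of random coefficients in short panels. arXiv:2608.31085.

Chernozhukov, V., Fernández-Val, I., Hoderlein, S., Holzmann, H., and Newey, W. (2015). Nonparametric identification in panels using quantiles. *Journal of Econometrics*, 188:378–392.

Dai, X., Müller, H.-G., and Tao, W. (2018). Derivative principal component analysis for representing the time dynamics of longitudinal and functional data. *Statistica Sinica*, 28:1583–1607.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81:425–455.

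Efron, B. (2011). Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106:1602–1614.

Gaillac, C. (2023). Predicting unobserved individual-level causal effects. Working paper.

Hoderlein, S. and Mammen, E. (2007). Identification of marginal effects in nonseparable models without monotonicity. *Econometrica*, 75:1513–1518.

Jiang, H. and Guntuboyina, A. (2021). A nonparametric maximum likelihood approach to mixture of regression. arXiv:2108.09816.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics*, 37:1647–1684.

Laird, N. M. and Ware, J. H. (1982). Random-effects models for longitudinal data. *Biometrics*, 38:963–974.

Liu, B. and Müller, H.-G. (2009). Estimating derivatives for samples of sparsely observed functions, with application to online auction dynamics. *Journal of the American Statistical Association*, 104:704–717.

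Masten, M. A. (2018). Random coefficients on endogenous variables in simultaneous equations models. *Review of Economic Studies*, 85:1193–1250.

McCulloch, C. E. and Neuhaus, J. M. (2011). Prediction of random effects in linear and generalized linear models under model misspecification. *Biometrics*, 67:270–279.

*Minimax estimation of velocity fields from snapshots and trajectories* (2026). arXiv:2612.36014.

Neumann, M. H. (2000). Multivariate wavelet thresholding in anisotropic function spaces. *Statistica Sinica*, 10:399–431.

Niles-Weed, J. and Berthet, Q. (2022). Minimax estimation of smooth densities in Wasserstein distance. *Annals of Statistics*, 50:1519–1540.

Soloff, J. A., Guntuboyina, A., and Sen, B. (2021). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. arXiv:2109.03466.

Song, M., Lee, S., and Ng, S. (2026). Empirical Bayes estimation in heterogeneous coefficient panel models. arXiv:2601.07059.

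Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10:1040–1053.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, L. and Ghosh, S. K. Nonparametric models for longitudinal data using Bernstein polynomial sieve. Technical Report 2651, Department of Statistics, North Carolina State University.

Yao, F., Müller, H.-G., and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *Journal of the American Statistical Association*, 100:577–590.

Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *Journal of the American Statistical Association*, 110:910–922.

# Appendices

## A Proof of Theorem 1

*Sufficiency.* The law of $X(\tau)+\epsilon$ is weakly continuous in $\tau$. Hence equivalent laws give the same conditional law of $Y$ at every $\tau\in\mathcal T$. By (2), with one-sided derivatives on the boundary, they give the same signed measure $E\{X'_S(t);\,Y\in\cdot\mid T=t\}$. This proves (i) and sufficiency in (ii).

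In (iii), that measure is the convolution of $\Lambda_S=E\{X'_S(t);\,X(t)\in\cdot\}$ with a known normal law. The normal characteristic function has no zeros, so $\Lambda_S$ is identified. The numerator of the oracle predictor of $c_S(X(t))X'_S(t)$ is the convolution of $c_S\,d\Lambda_S$ with the same normal density, so it is identified too.

*Necessity.* We construct equivalent laws using a differential operator whose symbol vanishes at all observable frequencies. Algebraic obstructions of this kind appear in Bélisle et al. (1997) and Masten (2018). Here we turn them into differential equations for $F$.

Put $v=\sigma^2/2$ and $\mathcal I=(\sigma_0^2/2,\sigma_1^2/2)$. Let $V\subset C^\infty[0,1]$ be any finite dimensional space. For $a\in\mathbb R^J$ and $\tau\in[0,1]^J$, define $u_{a,\tau}\in V^*$ by $u_{a,\tau}(x)=\sum_ja_jx(\tau_j)$. For a polynomial $P(u,w)$ on $V^*\times\mathbb R$, let $P(\partial)$ be the operator obtained by replacing $u(f)$ with the directional derivative $\partial_f$, and $w$ with $\partial_v$.

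**Lemma A.** *Suppose $P(u_{a,\tau},|a|^2)=0$ for all $a$ and $\tau$. If $F$ is predictable at $t$, then for every $a$,*

$$P(u_{a,t}+\partial_x,\ |a|^2+\partial_v)\,F=0$$

*as a distribution on $V\times\mathcal I$. If $\sigma$ is known, the same holds on $V$ for polynomials not involving $w$.*

*Proof.* Let $\zeta\in C_c^\infty(V\times\mathcal I)$, and let $\nu$ be the signed measure with density $P(-\partial)\zeta$. Put

$$E_{a,\tau}(x,v)=\exp\{u_{a,\tau}(x)+v|a|^2\},$$

which is the conditional mean of $e^{a\cdot Y}$ given $(X,v,T)=(x,v,\tau)$. Integration by parts gives

$$\int E_{a,\tau}\,d\nu=P(u_{a,\tau},|a|^2)\int E_{a,\tau}\,\zeta=0 .$$

Taking $a=0$ shows that the positive and negative parts of $\nu$ have equal mass. If $\nu\neq0$, they normalize to compactly supported laws with the same conditional moment generating function of $Y$ at every $\tau$. These laws are equivalent.

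Predictability makes $E(Fe^{a\cdot Y}\mid T=t)$ the same under both laws. Thus $\int FE_{a,t}\,d\nu=0$ for every $\zeta$, that is, $P(\partial)(E_{a,t}F)=0$. Dividing by $E_{a,t}$ proves the claim. For known $\sigma$, hold $v$ fixed throughout. ∎

The equation in Lemma A is polynomial in $a$, so each of its coefficients vanishes. We apply it twice, with $V$ any space containing the functions used. By mollification, a continuous function with $\partial_fF=0$ is constant along $f$, and one with $\partial_f^2F=0$ is affine along $f$.

*Step 1: only values and slopes matter.* Let $e_0(z)=\prod_j(z-t_j)$, and let $e_1,\dots,e_J$ be the Lagrange polynomials for $t_1,\dots,t_J$. For a polynomial $f$ that vanishes at no $t_j$, take

$$P(u)=\det\big[u(fe_ke_l)\big]_{k,l=0}^J .$$

At $u=u_{a,\tau}$ this matrix of order $J+1$ is a sum of $J$ matrices of rank at most one, so $P$ vanishes. At $\tau=t$ the matrix is diagonal. Lemma A gives

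$$\det\Big(\operatorname{diag}\{0,a_1f(t_1),\dots,a_Jf(t_J)\}+\big[\partial_{fe_ke_l}\big]\Big)F=0 .$$

The coefficient of $a_1\cdots a_J$ shows that $\partial_{fe_0^2}F=0$. This extends to every polynomial $f$, since each is a difference of two admissible ones. For $f=1$, the coefficient of $\prod_{k\ne j}a_k$ gives

$$\big(\partial_{e_0^2}\partial_{e_j^2}-\partial_{e_0e_j}^2\big)F=0,$$

and hence $\partial^2_{e_0e_j}F=0$.

Every polynomial differs by a multiple of $e_0^2$ from the Hermite interpolant of its values and slopes at $t$. On polynomials, $F$ is therefore a continuous function of these $2J$ numbers and $v$. Adding a multiple of $e_0e_j$ changes only the slope at $t_j$, so this function is affine in each slope separately. Thus

$$F(x,\sigma)=\sum_Sc_S(x(t),v)\,x'_S(t)$$

with continuous $c_S$. The formula extends to $C^{a_0}[0,1]$ by density of the polynomials. With $v$ fixed, this proves necessity in (iii).

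*Step 2: the coefficients are constant.* Choose smooth functions $g_1,\dots,g_J$ with disjoint supports, and smooth $\chi_k$ such that $\chi_k(t_k)=1$ and $g_k=1$ on the support of $\chi_k$. Take

$$P(u,w)=\prod_{k=1}^Ju(\chi_k)\cdot\Big\{w-\sum_{k=1}^Ju(g_k)^2\Big\}.$$

If the product is nonzero at $u_{a,\tau}$, the support of each $\chi_k$ contains exactly one of the $J$ times. The numbers $u_{a,\tau}(g_k)$ are then a permutation of the $a_j$, so the braces vanish at $w=|a|^2$. Lemma A gives

$$\prod_k(a_k+\partial_{\chi_k})\Big\{\partial_v-\sum_k(2a_k\partial_{g_k}+\partial_{g_k}^2)\Big\}F=0 .$$

The terms of degree $J+1$ in $a$ show that $\partial_{g_k}F=0$ for each $k$. The terms of degree $J$ then show that $\partial_vF=0$. Among the values and slopes at $t$, adding a multiple of $g_k$ changes only $x(t_k)$. Hence every $c_S$ is constant. ∎

## B Proof of Theorem 2

Set $\gamma=0$ for part (i) and $\gamma=1$ for part (ii). We write $A\lesssim A'$ for $A\le CB^CA'$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$, uniformly in $G$ and in the target point. Throughout, $n$ is large.

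*Step 1: truncation.* The fundamental theorem of calculus in each coordinate, followed by (A2), gives

$$g(v\mid x)\le\sum_{\beta\in\{0,1\}^J}\int_{v+[0,1]^J}|\partial^\beta g(\cdot\mid x)|\le C\,E\{(1+|\epsilon|)^J\mid X=x\}.$$

Hence $p\le C$.

Let $G^*$ be $G$ conditioned on $\mathcal A=\{\|X\|_s\le B\}$, and define $p^*,q_S^*,\delta^*$ accordingly. By (A1), $P(\mathcal A^c)$ is negligible. Also $p^*\le2p$ and $|\delta^*|\le B^{|S|}$. The difference

$$\delta_G-\delta^*=E\{(X'_S(T)-\delta^*)1_{\mathcal A^c}\mid Y,T\}$$

has negligible second moment, by Jensen's and the Cauchy–Schwarz inequalities. Training samples from $G$ and $G^*$ can be coupled to agree outside an event of negligible probability. It therefore suffices to bound $\int E(\hat\delta_S-\delta^*)^2p\pi$ with the training sample drawn from $G^*$.

Define

$$\mathcal Z=\{(y,t):\ \|y\|_\infty\le2B,\quad p^*\ge p/2,\quad np^{2-\gamma}\ge1\}.$$

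The first restriction fails with negligible probability by (A1). So does the second, because its failure probability is at most twice the total variation distance between $p\pi$ and $p^*\pi$. Integrating the small density over the remaining part of the cube gives

$$P\{(Y,T)\notin\mathcal Z\}\lesssim n^{-1/(2-\gamma)} . \tag{6}$$

Fix $(y,t)\in\mathcal Z$ from now on, and write $p$ for $p(y,t)$.

*Step 2: decay of the coefficients.* Suppose $\|x\|_s\le B$. Consider two points of $[-3B,3B]^J\times\mathcal T$ whose coordinates differ by at most $2h_0$. Between them, $\tilde y-x(\tilde t)$ moves by at most $CB^{-2}$, while $|\nabla\log g|\le CB$. Consequently,

$$g(\tilde y-x(\tilde t)\mid x)\ \text{ and }\ p^*(\tilde y,\tilde t)\ \text{ change by a factor of at most }2\text{ between the two points.} \tag{7}$$

Put $L=2^{|k|+|l|}$ and $|l_S|=\sum_{j\in S}l_j$, and define

$$c_{kl}=\iint\prod_jD_{k_j}(\tilde y_j-y_j)\,D_{l_j}\big(o_j(\tilde t_j-t_j)\big)\ q_S^*(\tilde y,\tilde t)\,d\tilde y\,d\tilde t .$$

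We claim that

$$|c_{kl}|\lesssim2^{|l_S|}L^{-s}p . \tag{8}$$

For a level $i\ge1$, the moments of $D_i$ of orders $0,\dots,r$ vanish. For $0\le d\le b$, integration by parts thus gives

$$\int D_if=\int\tilde D(u)\{f^{(d)}(u)-f^{(d)}(0)\}\,du,$$

where $\tilde D$ is supported in $[0,2h_i]$ and $\int|\tilde D|\le Ch_i^d$. Apply this to $x'_S(\tilde t)\,g(\tilde y-x(\tilde t)\mid x)$ in every coordinate of positive level. Use $d=b-1$ for the coordinates $\tilde t_j$ with $j\in S$, and $d=b$ for all others.

By the chain rule, the resulting derivative is a sum of boundedly many terms

$$(\partial^\beta g)(\tilde y-x(\tilde t)\mid x)\prod_jm_j(\tilde t_j).$$

Here $\beta_j\le2b$, and each $m_j$ is a constant times a product of boundedly many of $x',\dots,x^{(b)}$. Each $m_j$ has supremum norm and $\theta$-Hölder constant $\lesssim1$.

It remains to take one first difference in each coordinate of positive level. A mixed difference of the factor $\partial^\beta g$ is an integral of the corresponding mixed derivative, which involves orders at most $2b+2=2\lceil s\rceil$ in each argument of $g$. By (A2) and (7), it is $\lesssim g(y-x(t)\mid x)$ times the product of the steps. The product rule for differences therefore contributes a further factor $h_i^\theta$ for each coordinate of level $i\ge1$. Averaging over $x$ proves (8).

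Since $s>1$, the series $\sum c_{kl}$ converges absolutely. Its partial sums over cubes of indices telescope to kernel averages of the continuous function $q_S^*$. Hence

$$q_S^*(y,t)=\sum_{k,l}c_{kl},\qquad \sum_{L>n}|c_{kl}|\lesssim n^{1-s}p . \tag{9}$$

*Step 3: estimation of one coefficient.* Fix $(k,l)$ with $L\le n$ and a sign, and put $\bar c=\iint Wp^*$. If the indicators $1\{|\tilde y_j|\le3B\}$ were omitted from $W$, then (2) and integration by parts in $\tilde t_j$, $j\in S$, would give $\bar c=c_{kl}$. The function without indicators is $\lesssim n^2$. Under $G^*$, the event $|Y_j|>3B$ forces $|\epsilon_j|>2B$, which has negligible probability. So $\bar c-c_{kl}$ is negligible.

The weights $1/\{n\pi(T_i)\}$ lie in $[0,B/n]$. By Bernstein's inequality, they violate (3) for a given rectangle with probability at most $2e^{-cB}$. There are at most $(n+1)^{2J}$ grid rectangles, so (3) is solvable except with negligible probability. Any rectangle in $\mathcal T$ lies between two grid rectangles, the inner one possibly empty, whose volumes differ by at most $C/n$. As $\omega\ge0$, inequality (3) then holds for all rectangles in $\mathcal T$, with $B$ replaced by $CB$.

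Let

$$m(\tilde t)=\int_{Q_y}p^*(\tilde y,\tilde t)\,d\tilde y\le1,\qquad \mu=n|Q_t|\,m(t).$$

By (7), $m$ is within a factor $2$ of $m(t)$ on $Q_t$. Thus $N$ is binomial with mean between $c\mu$ and $C\mu$. Except with negligible probability,

$$c(\mu+B)\le N+B\le C(\mu+B),\qquad \#\{i:T_i\in Q_t\}\le C(n|Q_t|+B). \tag{10}$$

Condition on the training times, which determine $\omega$. The summands of $\hat c_{kl}$ are independent and bounded by $MB/n$. By the last bound in (10), their variances sum to at most $C(MB/n)^2(\mu+B)$. Put $f(\tilde t)=\int W(\tilde y,\tilde t)p^*(\tilde y,\tilde t)\,d\tilde y$. Bernstein's inequality gives, except with negligible probability,

$$\Big|\hat c_{kl}-\sum_i\omega_if(T_i)\Big|\le\frac{CMB^{3/2}\sqrt{\mu+B}}{n}. \tag{11}$$

To compare the last sum with $\int f=\bar c$, we use the Koksma–Hlawka argument. Write $\partial f=\partial_1\cdots\partial_Jf$. Each derivative in $\tilde t_j$ costs a factor $C/h_{l_j}$ on $W$. By (A2), it costs a factor $CB^2\le C/h_{l_j}$ on $p^*$. Therefore $\int_{Q_t}|\partial f|\le CMm(t)$.

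Since $f$ vanishes near the boundary of $Q_t$, we have $f(\tilde t)=\int_{Q_t}1\{\tau\le\tilde t\}\,\partial f(\tau)\,d\tau$ on $Q_t$, with the inequality read coordinatewise. Applying the extended form of (3) to the rectangles $\{\tilde t\in Q_t:\tilde t\ge\tau\}$ yields

$$\Big|\sum_i\omega_if(T_i)-\bar c\Big|\le CMm(t)B\big(\sqrt{|Q_t|/n}+1/n\big)\le\frac{CMB(\sqrt\mu+1)}n . \tag{12}$$

The threshold contains the larger power $B^2$. Hence (10)–(12) imply

$$|\hat c_{kl}-\bar c|\le\lambda_{kl}\lesssim M(\sqrt\mu+1)/n . \tag{13}$$

The number of indices with $L\le n$ is $\lesssim1$. Outside an event of negligible probability, (13) therefore holds for all of them, for both signs, and for both $S$ and $\emptyset$.

*Step 4: size of the thresholds.* Put $\kappa=\sum_{j\notin S}k_j$. From the definition of $W$,

$$M\lesssim2^{\kappa+|l|+|l_S|},\qquad |Q_t|\le C2^{-|l|}.$$

For at least one sign, $m(t)\lesssim2^{-\kappa}p^\gamma$. For $\gamma=0$ this follows from $p^*\le C$. For $S=\emptyset$ it follows from (7). For $S=\{j\}$ and $\gamma=1$, condition (A3) says that the integral of $p(\cdot,t)$ along one of the two half-lines from $y$ in coordinate $j$ is at most $Rp$. Bound (7) then handles the other coordinates and the extra segment of length $2h_{k_j}$.

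Substituting in (13), the retained threshold satisfies

$$\lambda_{kl}\lesssim2^{|l_S|}\big(\sqrt{Lp^\gamma/n}+L/n\big). \tag{14}$$

*Step 5: summation.* When $|\hat c_{kl}-\bar c|\le\lambda_{kl}$, the soft thresholded value is within $\min(|\bar c|,2\lambda_{kl})$ of $\bar c$. Put $n_*=np^{2-\gamma}$, so that $1\le n_*\le Cnp$. By (8), (14) and $2^{|l_S|}\le L$, the error of each term in (4) is, apart from a negligible amount,

$$\lesssim p\,\min\big\{L^{1-s},\ L^{3/2}n_*^{-1/2}+L^2/n_*\big\}\lesssim p\,n_*^{-\rho/2}.$$

For the last inequality, use the first entry when $L\ge n_*^{1/(2s+1)}$ and the second otherwise. Negligible amounts are absorbed because $p\ge1/n$ on $\mathcal Z$. Adding the tail in (9) gives

$$|\hat q_S-q_S^*|+|\hat q_\emptyset-p^*|\lesssim p\,n_*^{-\rho/2}.$$

By treating the cases $|\hat q_\emptyset-p^*|\le p^*/2$ and $|\hat q_\emptyset-p^*|>p^*/2$ separately, we obtain

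$$|\hat\delta_S-\delta^*|\le\frac{2|\hat q_S-q_S^*|+4B^{|S|}|\hat q_\emptyset-p^*|}{p^*}.$$

Since $p^*\ge p/2$ and the squared error never exceeds $4B^{2J}$, it follows that $E(\hat\delta_S-\delta^*)^2\lesssim(np^{2-\gamma})^{-\rho}$ on $\mathcal Z$. The set $\mathcal Z$ has volume $\lesssim1$. Together with (6), this gives

$$\mathrm{Reg}_G(\hat\delta_S)\lesssim n^{-1/(2-\gamma)}+\sup_{n^{-1/(2-\gamma)}\le z\le C}n^{-\rho}z^{1-(2-\gamma)\rho}\lesssim n^{-1/(2-\gamma)}+n^{-\rho},$$

because a power of $z$ is largest at an endpoint. Taking $\gamma=0$ proves (i). Taking $\gamma=1$ proves (ii), since $\rho<1$. ∎

## C Proof of Theorem 3

Throughout, $\epsilon\sim N(0,\mathbf I)$ independently of $X$, so the conditions on the errors hold for large $R$. We use the inequality

$$\int\min(dP,dQ)\ge\tfrac12e^{-\mathrm{KL}(P,Q)}$$

(Tsybakov 2009, Lemma 2.6). It implies that for every statistic $Z$ and all numbers $z_0,z_1$,

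$$E_P(Z-z_0)^2+E_Q(Z-z_1)^2\ge\tfrac14e^{-\mathrm{KL}(P,Q)}(z_0-z_1)^2 . \tag{15}$$

Choose disjoint closed intervals $U_k\subset I_k$ of positive length. Choose smooth functions $\chi_k$ with disjoint supports and $\chi_k=1$ on $U_k$. Put $U=\prod_kU_k$ and $x_0(z)=z\sum_{k\ne j}\chi_k(z)$. All curves below have slope one on $U_k$ for $k\ne j$, so $X'_S(t)=X'(t_j)$ for $t\in U$.

*The bound $n^{-\rho}$.* This part is the usual Assouad argument, allowing for the new subject's data. Divide $U_j$ into $m=\lceil n^{1/(2s+1)}\rceil$ equal pieces. Let $\zeta_i$ be a fixed nonzero smooth bump, rescaled horizontally to lie inside the $i$th piece. For $\vartheta\in\{0,1\}^m$, let $X$ be the deterministic curve

$$x_\vartheta=x_0+m^{-s}\sum_{i=1}^m\vartheta_i\zeta_i .$$

The norms $\|x_\vartheta\|_s$ are bounded uniformly in $n$ and $\vartheta$. The conditional laws in (A3) are normal with variance one. These laws therefore lie in $\mathcal G_j(s,R)$ for large $R$.

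If $t\in U$ and $t_j$ is in the $i$th piece, the oracle predictor is $\vartheta_im^{-s}\zeta_i'(t_j)$. Fix such a $t$. Changing $\vartheta_i$ changes the joint law of the training data and the new response by a Kullback–Leibler divergence of at most $C(nm^{-2s-1}+m^{-2s})\le C$. Apply (15), average over $\vartheta$, and integrate over $t\in U$. The average regret is at least

$$c\sum_{i=1}^mm^{-2s}\int(\zeta_i')^2\ge c\,m^{2-2s}\ge c\,n^{-\rho}.$$

*The bound near $n^{-1/2}$.* Put

$$d=4\sqrt{\log n},\qquad \eta=e^{-d},\qquad \alpha=\sqrt{\eta/n}.$$

For a direction $\vartheta\in\{-1,1\}$, define a random line $Z_\vartheta$ as follows.

- With probability $1-\eta-\alpha$, it is a constant drawn uniformly from $[-1,1]$.
- With probability $\eta$, it is a constant drawn uniformly from $[d-1,d+1]$.
- With probability $\alpha$, it is $z\mapsto A+\vartheta z$, with $A$ uniform on $[0,d]$.

Let $\xi_k$, $k\ne j$, be independent uniform signs. Under $G_\pm$, draw these signs first, and then set

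$$X=x_0+\sum_{k\ne j}\xi_k\chi_k+\chi_jZ_\vartheta,\qquad \vartheta=\pm\prod_{k\ne j}\xi_k .$$

There is a constant $C_0$ such that $\|X\|_s\le C_0$ in the first group and $\|X\|_s\le C_0d$ in the other two. For large $n$ we have $\alpha\le\eta$, so $E\exp(\|X\|_s/R)\le e+2$ whenever $R\ge C_0$. Hence $G_\pm\in\mathcal G(s,R)$ for large $R$.

We first show that the two laws are hard to distinguish. For $z\in[0,1]$, the densities of $Z_1(z)$ and $Z_{-1}(z)$ differ by at most $\alpha/d$. They differ only on $[-1,1]\cup[d-1,d+1]$, where both are at least $\eta/2$. Their Kullback–Leibler divergence is thus at most their $\chi^2$ divergence, which is at most $8\alpha^2/(d^2\eta)\le1/n$.

Now fix any $J$ visit times. There are two cases.

- Suppose the support of some $\chi_k$ with $k\ne j$ contains no visit. Reversing $\xi_k$ then shows that $Y$ has the same law under $G_+$ and $G_-$.
- Otherwise, at most one visit lies in the support of $\chi_j$. Given the signs, $Y$ depends on $Z_\vartheta$ only through its value at that visit. By convexity and data processing, the divergence is at most $1/n$.

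The two laws of the training sample therefore have divergence at most $1$.

It remains to compare the oracles. Let $\mathcal E$ be the set of $(y,t)$ with

$$t\in U,\qquad y_j\in[d/2,d/2+1],\qquad v_k:=y_k-x_0(t_k)\in[1,2]\quad(k\ne j).$$

Its volume is $|U|$. On $\mathcal E$, the point $y_j$ is at distance at least $d/2-2$ from both flat groups and from both ends of the range of $A+\vartheta t_j$. For large $n$, $\exp\{-(d/2-2)^2/2\}\le1/n=o(\alpha/d)$. The flat groups thus contribute $o(\alpha/d)$ to the density, and $\int_0^d\phi(y_j-a-\vartheta t_j)\,da=1+o(1)$. Uniformly on $\mathcal E$,

$$
\begin{aligned}
p_\pm(y,t)&=\frac\alpha d\Big\{\prod_{k\ne j}\frac{\phi(v_k-1)+\phi(v_k+1)}2+o(1)\Big\},\\
q_{S,\pm}(y,t)&=\pm\frac\alpha d\Big\{\prod_{k\ne j}\frac{\phi(v_k-1)-\phi(v_k+1)}2+o(1)\Big\}.
\end{aligned}
$$

Both densities are therefore at least $c\alpha/d$ on $\mathcal E$. The oracle predictors there equal $\pm\prod_{k\ne j}\tanh v_k+o(1)$, so they differ by at least a positive constant.

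Apply (15) to $\hat\delta(y,t)$ at each point of $\mathcal E$ and integrate. For large $n$,

$$\mathrm{Reg}_{G_+}(\hat\delta)+\mathrm{Reg}_{G_-}(\hat\delta)\ge\frac{c\,\alpha}{d}\ge c\,n^{-1/2}e^{-3\sqrt{\log n}} .$$

Since $\mathcal G_j(s,R)\subseteq\mathcal G(s,R)$, the two bounds together prove the theorem. ∎
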